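# A fourth-root law for selecting among arbitrary estimators in Gaussian least square regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistician who has run $d$ estimators on the same $N$ observations often has to keep only one of them. When the candidates do not depend on the data, this choice costs an excess risk of order $\sqrt{(\log d)/N}$. We determine the cost, up to a logarithmic factor, when the candidates are arbitrary functions of the data. The setting is fixed design regression with Gaussian noise of known variance $\sigma^2$.

First, suppose that the outputs of the estimators lie within distance $B$ of each other. Then some randomized selection rule has the expected risk of the best estimator, computed on the full sample, plus at most $5\sigma B\min\{1,\sqrt{\log d}/N^{1/4}\}$. No smoothness or stability is required. When the outputs also lie within distance $B$ of the regression function, an explicit Gibbs rule achieves the order $B(\sigma+B)\sqrt{\log d}\,((\log N)/N)^{1/4}$.

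Secondly, the first bound cannot be improved by more than a power of $\log N$, nor by more than a constant when $\log d$ exceeds a fixed power of $N$. The exponent $1/4$ is already optimal for two estimators computable in linear time. The hard examples are decoders of recursively concatenated random codes.

The same rate holds in random design when the input distribution is known and the regression function is bounded by $\sigma$.

*MSC:* primary 62C20; secondary 62G08, 94A17

*Keywords:* Estimator selection; Oracle inequalities; Minimax regret; Gibbs distribution; Concatenated codes

## 1. Introduction

Most data analyses end with a choice between fitted models: two learning algorithms, or several values of a tuning parameter. The candidates have been computed from the very data that must decide between them. One would like the chosen estimator to be almost as good as the best candidate, and one would like to know what "almost" can mean.

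Audibert [1] distinguishes deterministic selection, stochastic selection and averaging of estimators fitted in different submodels. His PAC-Bayesian bounds then treat distributions on a fixed set of functions. For stochastic selection they give a remainder of order $\sqrt{K/N}$, where $K$ is a Kullback–Leibler divergence. With $d$ fixed functions this is $\sqrt{(\log d)/N}$, which no selection rule can improve (see [13]).

Nemirovski [19] and Yang [24] reduce data-dependent candidates to fixed ones by cloning or splitting the sample. The benchmark is then the risk of the candidates on fewer or noisier observations. For an unstable estimator, this can be far from its risk on the actual sample.

Without splitting, sharp results are known for linear and affine estimators [6,9,15]. Bellec and Zhang [7] have analysed the minimizer of Stein's unbiased risk estimate for Lipschitz estimators. Baraud, Giraud and Huet [4] allow arbitrary estimators, but their bound has a leading constant larger than one and involves the distance from the candidates to a collection of linear spaces. On the negative side, Luo and Barber [16] have shown that assumption-free black-box tests have little power for comparing algorithms. Gastpar et al. [11] have constructed algorithms whose risk cannot be estimated from noiseless training data. These results do not give the rate at which arbitrary estimators can be selected.

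In this paper we show that, under Gaussian noise of known variance and for candidates at bounded mutual distance, this rate is
$$\min\Big\{1,\frac{\sqrt{\log d}}{N^{1/4}}\Big\}$$
up to a logarithmic factor. Section 3 reduces the problem to measuring how far a short hint can move a posterior mean, and derives the upper bounds. Section 4 contains the main result, the matching lower bound. It applies to every rule, including cross-validation and rules that know the candidates completely and have unlimited computing power. Section 5 treats random design. The proofs are gathered in Section 7.

## 2. Framework

We observe
$$Y=f+\sigma\xi\in\mathbb R^N,$$
where $f\in\mathbb R^N$ is the unknown vector of values of the regression function, $\xi$ is standard Gaussian and $\sigma>0$ is known. We write $|\cdot|$ for the Euclidean norm, and put $\langle u,v\rangle\triangleq\frac1N\sum_iu_iv_i$ and $\|u\|^2\triangleq\langle u,u\rangle$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

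Let $d\ge2$, and let $\hat f_1,\dots,\hat f_d:\mathbb R^N\to\mathbb R^N$ be measurable estimators. Their expected risks
$$R_j(f)\triangleq\mathbb E\|\hat f_j(Y)-f\|^2$$
are assumed finite. A *selection rule* is a measurable map $\hat\rho$ from $\mathbb R^N$ to the probability distributions on $\{1,\dots,d\}$. It outputs $\hat f_j(Y)$ with probability $\hat\rho_j(Y)$, so its risk is
$$R(\hat\rho,f)\triangleq\mathbb E\sum_j\hat\rho_j(Y)\|\hat f_j(Y)-f\|^2 .$$
This covers both deterministic and stochastic selection in the sense of [1]. The *regret* of the rule at $f$ is $R(\hat\rho,f)-\min_jR_j(f)$.

Our main assumption only fixes the scale of the problem: for all $i$, $j$ and $y$,
$$\|\hat f_i(y)-\hat f_j(y)\|\le B. \tag{2.1}$$
The *price of selection* is
$$\mathcal E\triangleq\sup_{\hat f_1,\dots,\hat f_d}\ \inf_{\hat\rho}\ \sup_{f\in\mathbb R^N}\Big\{R(\hat\rho,f)-\min_jR_j(f)\Big\},$$
where the first supremum is over the families satisfying (2.1). Note that the rule is chosen after the family. Introduce
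$$\psi\triangleq\min\Big\{1,\frac{\sqrt{\log d}}{N^{1/4}}\Big\},\qquad \Lambda_N\triangleq\max\Big\{1,\frac{\log N}{\log(2+\log d)}\Big\}.$$

We will use an auxiliary Bayesian problem. Let $(f,J)$ be a finitely supported random element of $\mathbb R^N\times\{1,\dots,d\}$, independent of $\xi$. We think of $J$ as a hint about $f$, and put
$$m\triangleq\mathbb E(f\mid Y),\qquad m_j\triangleq\mathbb E(f\mid Y,J=j),$$
with $m_j\triangleq m$ when $\mathbb P(J=j)=0$. The largest mean effect of a hint is
$$\Gamma\triangleq\sup\ \mathbb E\|m_J-m\|,$$
the supremum being over all such laws of $(f,J)$.

## 3. Randomization

### 3.1. Expected risk bounds

The quantity $\Gamma$ determines the price of selection within a factor two.

**Theorem 3.1.** *We have $B\Gamma\le\mathcal E\le2B\Gamma$. Moreover, every family satisfying (2.1) admits a rule whose regret is at most $2B\Gamma$ at every $f$.*

**Proof.** See Section 7.1. □

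The next lemma bounds the effect of a hint by its Shannon entropy $H(J)$. It is a relative of the I-MMSE identity [12].

**Lemma 3.2.** *For any finitely supported law of $(f,J)$,*
$$\mathbb E\|m_J-m\|^2\le\sigma^2\min\Big\{1,\sqrt{2/N}\,\big(H(J)+\sqrt2\big)\Big\}.$$

**Proof.** See Section 7.2. □

**Theorem 3.3.** (a) *Under assumption (2.1), there is a selection rule such that, for every $f\in\mathbb R^N$,*
$$R(\hat\rho,f)\le\min_jR_j(f)+5\sigma B\psi .$$

(b) *Without assumption (2.1), for any $\lambda>0$ and any probability vector $\pi$ with positive entries, there is a selection rule such that, for every $f\in\mathbb R^N$,*
$$R(\hat\rho,f)\le\min_j\Big\{(1+\lambda)R_j(f)+\Big(2+\frac1\lambda\Big)\sigma^2\sqrt{\frac2N}\Big(\log\frac1{\pi_j}+\sqrt2\Big)\Big\}.$$

**Proof.** See Section 7.3. □

**Remark 3.1.** Part (b) has the shape of Theorem 3.1 of [1], with $\sqrt N$ in the place of $N$. The variance term of [1] also appears in our argument. By identity (7.1) below, selecting from the posterior distribution of $J$ has a Bayesian regret at most $2(V\,\mathbb E\|m_J-m\|^2)^{1/2}$, where $V$ is the mean variance of the candidates under this distribution.

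### 3.2. A feasible randomizing procedure

The rules of Theorem 3.3 come from a minimax theorem. The following one is explicit and uses the estimators only as black boxes. Put
$$\alpha\triangleq3\sqrt{\frac{\log N}{N}},\qquad v\triangleq B^2\Big(2\sigma^2+\frac{B^2}8\Big),\qquad\eta\triangleq\sqrt{\frac{\alpha\log d}{v}}.$$

1. Draw an integer $T$ with $\mathbb P(T=t)=\alpha(1-\alpha)^t$ for $t\ge0$, and independent standard Gaussian vectors $\zeta_1,\dots,\zeta_T$.
2. Set $Y^0=Y$ and, for $k=1,\dots,T$,
$$Y^k=Y^{k-1}+\frac{\sigma}{\sqrt N}\,\zeta_k,\qquad Z^k=Y^k-\sigma\sqrt N\,\zeta_k .$$
3. Output $\hat f_j(Y)$ with probability proportional to
$$\exp\Big(-\eta\sum_{k=1}^T\|\hat f_j(Y^k)-Z^k\|^2\Big).$$

On average, computing the weights takes fewer than $\sqrt N$ calls to each estimator.

**Theorem 3.4.** *Let $N\ge200$. For any $f$ such that $\|\hat f_j(y)-f\|\le B$ for all $j$ and $y$, this procedure satisfies*
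$$R(\hat\rho,f)\le\min_jR_j(f)+10\,B(\sigma+B)\sqrt{\log d}\,\Big(\frac{\log N}{N}\Big)^{1/4}.$$

**Proof.** See Section 7.4. □

**Remark 3.2.** The pairs $(Y^k,Z^k)$ come from sample cloning [19] and the coupled bootstrap [20]. They are chained as in progressive validation [8]. The benchmark stays at the true noise level because a relative change of the variance smaller than $N^{-1/2}$ is hard to detect. The same fact underlies Gaussian sample amplification [2].

## 4. Lower bounds

### 4.1. The minimax rate

The exponent $1/4$ in Theorem 3.3 comes from bounding a first moment by a second moment, so it could be an artefact of the proof. Our main result is that it is not.

**Theorem 4.1.** *For all $N\ge1$, $d\ge2$ and $\sigma,B>0$, there are estimators satisfying (2.1) such that, for every selection rule, some $f\in[-\sigma,\sigma]^N$ satisfies*
$$R(\hat\rho,f)\ge\min_jR_j(f)+c\,\sigma B\psi\,\Lambda_N^{-C}.$$

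**Proof.** See Section 7.7. □

Together with Theorem 3.3, this gives

**Corollary 4.2.** *We have $c\,\sigma B\psi\,\Lambda_N^{-C}\le\mathcal E\le5\sigma B\psi$. In particular:*

- *for fixed $d$, we have $\mathcal E=\sigma B\,N^{-1/4+o(1)}$;*
- *when $\log d\ge N^\gamma$ for some $\gamma>0$, the order of $\mathcal E$ is exactly $\sigma B\psi$, with constants depending only on $\gamma$.*

The exponent does not come from candidates that are hard to compute or that take large values.

**Theorem 4.3.** (a) *For every $\delta>0$ there are $c_\delta,C_\delta>0$ with the following property. For all $N$, $\sigma$ and $B$, there are two estimators satisfying (2.1), computable with $C_\delta N$ arithmetic operations, exponentials and square roots, for which every rule has regret at least $c_\delta\sigma BN^{-1/4-\delta}$ at some $f\in[-\sigma,\sigma]^N$.*

(b) *For $N\ge C$ and $d\ge2$, there are $d$ estimators with values in $[-2\sigma,2\sigma]^N$ for which every rule has regret at least $c\,\sigma^2\psi(\log N)^{-C}$ at some $f\in[-\sigma,\sigma]^N$.*

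**Proof.** See Section 7.8. □

Part (b) shows that the procedure of Section 3.2, run with $B=3\sigma$, has the optimal rate up to a power of $\log N$.

### 4.2. Construction of the hard examples

By Theorem 3.1, we need a prior for which a short hint moves the posterior mean with constant probability.

Fix a channel with input in $\{-1,1\}$, given by two positive probability densities $K_+$ and $K_-$ such that
$$\int\min(K_+,K_-)\ge\tfrac14 . \tag{4.1}$$
Addition of a standard Gaussian variable is such a channel.

A *code of length $n$ with $q+1$ classes* is a family $\nu_0,\dots,\nu_q$ of probability distributions on $\{-1,1\}^n$. Draw $\beta\sim\nu_j$ and send its coordinates independently through the channel. Let $p_j$ be the density of the output $y$, and let $\mu_j(y)$ be the posterior mean of $\beta$. Put $p_*\triangleq\frac1q\sum_{j=1}^qp_j$.

**Definition 4.4.** The code is *$(\varepsilon,g)$-ambiguous* if
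$$\frac1q\sum_{j=1}^q\int p_j\min\Big\{1,\frac{p_0}{p_*}\Big\}\,\mathbb 1_{|\mu_j-\mu_0|^2\ge g}\ \ge\ \varepsilon . \tag{4.2}$$

For two classes, the left-hand side is $\int\min(p_0,p_1)\mathbb 1_{|\mu_1-\mu_0|^2\ge g}$. Ambiguity thus means that both classes can be plausible while leading to distant estimates. By (4.1), the *trivial code* $(\delta_{-1},\delta_1)$ of length one is $(1/4,4)$-ambiguous.

**Lemma 4.5.** *Suppose that there is an $(\varepsilon,g)$-ambiguous code of length $n$ with two classes. Let $k\ge32/\varepsilon$ and $q\ge1$ be integers. Then there is an $(\varepsilon',g')$-ambiguous code of length $kn$ with $q+1$ classes, where*
$$\varepsilon'=\frac1{1400}\min\Big\{1,\frac{\log_2(2q)}{\sqrt k}\Big\},\qquad g'=\frac{k\varepsilon g}{64}.$$

**Proof.** See Section 7.5. □

One application to the trivial code, with $q=1$, gives $\varepsilon$ of order $n^{-1/2}$ and $g$ of order $n$. This is of no use for selection, since $\varepsilon\sqrt g$ remains bounded.

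However, the lemma preserves $\varepsilon g/\sqrt n$ up to a constant, and for the smallest admissible $k$ it replaces $\varepsilon$ by a multiple of $\sqrt\varepsilon$. About $\log\log n$ applications therefore turn a large and rare effect into a moderate and typical one.

**Proposition 4.6.** *There are universal constants $\kappa$ and $\varepsilon_0>0$ such that, for all integers $n_0\ge\kappa$ and $d\ge2$, some code of length at most $n_0$ with $d$ classes is $(\varepsilon_0,g)$-ambiguous with*
$$g\ge c\min\{n_0,\sqrt{n_0}\log d\}\,\Lambda_{n_0}^{-C}.$$

**Proof.** See Section 7.6. □

**Remark 4.1.** The construction combines concatenation [10] with random codes whose size lies in the dispersion window of the channel [21]. Letting the arity vary doubly exponentially along a tree is an idea used by Mossel and O'Donnell [17] to build noise sensitive monotone functions. Here the function cannot be chosen freely, since it must be an exact posterior probability.

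**Remark 4.2.** When $d=2$ and $\sigma=1$, we have $\mathbb E|m_J-m|=2\,\mathbb E|\nabla\mathbb P(J=1\mid Y)|$. The largest mean gradient of a posterior probability under Gaussian noise is therefore $N^{1/4}$, up to a power of $\log N$. This is also the order of the largest Gaussian perimeter of a convex set [3,18].

## 5. Random design

Now let $(X_i,Y_i)_{i=1}^N$ be i.i.d., with $X_i\sim P$ and $Y_i=f(X_i)+\sigma\xi_i$. The $\xi_i$ are standard Gaussian and independent of the inputs. The distribution $P$ and the level $\sigma$ are known, and $f$ is any measurable function with $|f|\le\sigma$. Estimators and rules are functions of the whole sample. We keep the definitions of Section 2, with $\|\cdot\|$ now the norm of $L^2(P)$.

**Theorem 5.1.** *For every $P$, we have $\mathcal E\le9\sigma B\psi$. When $P$ is uniform on $[0,1]$, we also have $\mathcal E\ge c\,\sigma B\psi\,\Lambda_N^{-C}$.*

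**Proof.** See Section 7.9. □

**Remark 5.1.** Some knowledge of $P$ is necessary, as secret sharing [22] shows. Let $\mathbb F$ be a finite field of characteristic two, $\chi$ a balanced sign function on $\mathbb F$, and $h$ a uniform random polynomial of degree at most $N$. Take $X=(t,h(t))$ with $t$ uniform on $\mathbb F\setminus\{0\}$, and $f\equiv\sigma$.

The sample is independent of $s=\chi(h(0))$. Yet the sample and a test input determine $s$ when their $N+1$ abscissae are distinct. Consider the two estimators that predict $\sigma s$ and $-\sigma s$ in this case, and $0$ otherwise. As $|\mathbb F|\to\infty$, one risk tends to $0$ and the other to $4\sigma^2$, and no rule can tell which. Every rule thus has regret at least $2\sigma^2-o(1)$ for some $h$.

## 6. Conclusion

Under Gaussian noise of known variance, one can select among arbitrary estimators at bounded mutual distance and compete with their full-sample risks. Their dependence on the data has a definite cost. Up to a logarithmic factor, $N$ observations are worth only as much as $\sqrt N$ observations would be for fixed candidates.

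Three questions remain open:

- We do not know whether the factor $\Lambda_N^{-C}$ is necessary when $d$ is small.
- In random design, our hard estimators are bounded in $L^2(P)$, but their uniform norm may grow with $N$. We have no analogue of Theorem 4.3(b) there.
- The lower bounds concern rules that output one of the candidates, and the hard candidates are artificial. It would be useful to know how much regularity of the candidates restores the rate $N^{-1/2}$.

## 7. Proofs

### 7.1. Proof of Theorem 3.1

#### 7.1.1. First step: reduction to finite priors

**Lemma 7.1.** *Let $\Psi$ be a real function of $f$. Suppose that every finitely supported prior $\nu$ admits a rule with $\int[R(\hat\rho,f)-\Psi(f)]\,\nu(df)\le0$. Then a single rule satisfies $R(\hat\rho,f)\le\Psi(f)$ for all $f$.*

**Proof.** The rules, identified almost everywhere, form a convex weak-$*$ compact subset of $(L^\infty)^d$. Since the $R_j(f)$ are finite, each map $\hat\rho\mapsto R(\hat\rho,f)$ is affine and continuous.

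The minimax theorem [23] allows minimum and maximum to be exchanged for a separately affine and continuous function on a product of compact convex sets. Hence, for any finite set of values of $f$, one rule satisfies all the corresponding inequalities. The closed sets $\{\hat\rho:R(\hat\rho,f)\le\Psi(f)\}$ therefore have the finite intersection property, and compactness gives the result. □

#### 7.1.2. Second step: upper bound

Fix a finitely supported prior, let $J$ minimize $j\mapsto R_j(f)$, and take $\hat\rho_j=\mathbb P(J=j\mid Y)$. Put $\bar f\triangleq\sum_j\hat\rho_j\hat f_j$. We expand the squares, condition on $Y$, and use $\sum_j\hat\rho_j(m_j-m)=0$. This gives
$$\mathbb E\sum_j\hat\rho_j\|\hat f_j-f\|^2-\mathbb E\|\hat f_J-f\|^2=2\,\mathbb E\sum_j\hat\rho_j\langle\hat f_j-\bar f,\,m_j-m\rangle . \tag{7.1}$$
By (2.1) we have $\|\hat f_j-\bar f\|\le B$, so the right-hand side is at most $2B\Gamma$. Lemma 7.1 now applies with $\Psi=\min_jR_j+2B\Gamma$.

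#### 7.1.3. Third step: lower bound

Fix a law of $(f,J)$. Let $u_j\triangleq(m_j-m)/\|m_j-m\|$, or a fixed unit vector when $m_j=m$. Define
$$\hat f_j\triangleq m+\tfrac B2\,u_j . \tag{7.2}$$
These estimators satisfy (2.1). They are all at the same distance from the posterior mean, so every rule has Bayesian risk $\mathbb E\|m-f\|^2+B^2/4$. On the other hand, $J$ is independent of $Y$ given $f$, so that
$$\mathbb E\min_jR_j(f)\le\mathbb E\|\hat f_J-f\|^2=\mathbb E\|m-f\|^2+\frac{B^2}4-B\,\mathbb E\|m_J-m\|.$$
Every rule thus has regret at least $B\,\mathbb E\|m_J-m\|$ at some point of the support of the prior. □

### 7.2. Proof of Lemma 3.2

By scaling, take $\sigma=1$. The first bound follows from
$$\mathbb E\|m_J-m\|^2\le\mathbb E\|f-m\|^2\le\mathbb E\|f-Y\|^2=1.$$

For the second, discard the labels of probability zero. Let $a_j\triangleq\mathbb P(J=j)$ and let $p_j$ be the density of $Y$ given $J=j$. Put $p\triangleq\sum_ja_jp_j$ and $\Phi_j\triangleq-\log(a_jp_j/p)\ge0$.

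Since $\nabla\log p_j=m_j-y$ and $\nabla\log p=m-y$, we have $\nabla\Phi_j=m-m_j$. Applying the Laplacian to $\sum_je^{-\Phi_j}=1$ gives
$$\sum_je^{-\Phi_j}|\nabla\Phi_j|^2=\sum_je^{-\Phi_j}\Delta\Phi_j .$$
The first and second derivatives of $\Phi_j$ are bounded because the prior has finite support. Two Gaussian integrations by parts, conditionally on $(f,J)$, yield
$$\mathbb E|m_J-m|^2=\mathbb E\,\Delta\Phi_J(Y)=\mathbb E\big[\Phi_J(Y)\,(|\xi|^2-N)\big]. \tag{7.3}$$

Given $J=j$, Markov's inequality shows that $\log(p/p_j)$ exceeds $x$ with probability at most $e^{-x}$. Its positive part therefore has second moment at most $2$. As $0\le\Phi_j\le\log(1/a_j)+(\log(p/p_j))_+$, we get
$$\sum_ja_j\,\mathbb E(\Phi_j^2\mid J=j)^{1/2}\le H(J)+\sqrt2 . \tag{7.4}$$
The variable $|\xi|^2-N$ is independent of $J$ and has second moment $2N$. It remains to apply the Cauchy–Schwarz inequality in (7.3), conditionally on $J$, and to divide by $N$. □

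### 7.3. Proof of Theorem 3.3

(a) We have $H(J)+\sqrt2\le3.05\log d$. Lemma 3.2 gives $\Gamma\le2.1\,\sigma\psi$, and Theorem 3.1 concludes.

(b) Fix a finitely supported prior, and let $J$ attain the minimum in the claimed bound. Put $G\triangleq\mathbb E\|m_J-m\|^2$. The rule that selects a candidate closest to $m$ has Bayesian risk at most
$$\begin{aligned}\mathbb E\|m-f\|^2+\mathbb E\|\hat f_J-m\|^2&\le\mathbb E\|m_J-f\|^2+G+(1+\lambda)\,\mathbb E\|\hat f_J-m_J\|^2+(1+\lambda^{-1})G\\&\le(1+\lambda)\,\mathbb E\|\hat f_J-f\|^2+(2+\lambda^{-1})G .\end{aligned}$$
We conclude with Lemma 3.2, the inequality $H(J)\le\mathbb E\log(1/\pi_J)$, and Lemma 7.1. □

### 7.4. Proof of Theorem 3.4

For $N\ge200$ we have $N^{-1/2}\le\alpha\le1/2$. Fix $f$ and an index $i$.

Let $\rho^t$ be the Gibbs distribution obtained when $T=t$, and let $R^t$ be the corresponding risk. Let $\phi_t(y)\ge0$ be the expectation of $-\log\rho^t_i$ when the procedure is started from $y$. Put
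$$\phi\triangleq\sum_{t\ge0}\alpha(1-\alpha)^t\phi_t,$$
and note that $\phi_0=\log d$.

#### 7.4.1. First step: a fictitious round

Write $Y=Y'+\sigma\zeta_0/\sqrt N$, where $Y'\sim\mathcal N(f,\sigma^2(1-1/N)I)$ and $\zeta_0$ is an independent standard Gaussian vector. The vector $Z\triangleq Y-\sigma\sqrt N\zeta_0$ is uncorrelated with $Y$, hence independent of it. Its law is $\mathcal N(f,\sigma^2(N-1)I)$.

Start the procedure from $Y'$ with the noises $\zeta_0,\dots,\zeta_t$. Its first pair is $(Y,Z)$, and the following pairs are those of the procedure started from $Y$. Its weights are therefore proportional to $\rho^t_je^{-\eta\ell_j}$, where
$$\ell_j\triangleq\|\hat f_j(Y)-f\|^2-2\langle\hat f_j(Y)-f,\,Z-f\rangle .$$
Given $Y,\zeta_1,\dots,\zeta_t$, the inner product is a centered Gaussian variable with variance at most $\sigma^2B^2$. We apply Jensen's inequality in $Z$, and then Hoeffding's lemma to the squared norms, which lie in $[0,B^2]$. We obtain
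$$\mathbb E\phi_{t+1}(Y')-\mathbb E\phi_t(Y)=\mathbb E\Big[\eta\ell_i+\log\sum_j\rho^t_je^{-\eta\ell_j}\Big]\le\eta\,(R_i(f)-R^t)+\eta^2v .$$
Averaging over $t$ gives
$$\eta\,(R(\hat\rho,f)-R_i(f))\le\eta^2v+2\alpha\log d+\mathbb E\phi(Y)-\frac{\mathbb E\phi(Y')}{1-\alpha}. \tag{7.5}$$

#### 7.4.2. Second step: change of variance

The density of the law of $Y'$ with respect to that of $Y$, evaluated at $Y$, is
$$(1-1/N)^{-N/2}\exp\Big(-\frac{|\xi|^2}{2(N-1)}\Big).$$
It is at least $e^{-\alpha}\ge1-\alpha$ outside the event $A\triangleq\{|\xi|^2>(N-1)(1+2\alpha)\}$. Since $\phi\ge0$, the last two terms of (7.5) add up to at most $\mathbb E[\phi(Y)\mathbb 1_A]$.

We use the inequality $\mathbb P(|\xi|^2\ge N+2\sqrt{Nx}+2x)\le e^{-x}$ from [14] with $x=4\log N$. As $N\ge36\log N$, it gives $\mathbb P(A)\le N^{-4}$.

A crude bound on $\phi$ now suffices. We have
$$-\log\rho^t_i\le\log d+\eta\sum_{k\le t}\big(B^2+4B\|Z^k-f\|\big),\qquad\mathbb E(\|Z^k-f\|\mid Y)\le\sigma\big(\|\xi\|+\sqrt{k/N}+\sqrt N\big).$$
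Moreover $\sum_{k\ge1}\mathbb P(T\ge k)\le\sqrt N$ and $\sum_{k\ge1}k\,\mathbb P(T\ge k)\le N$. Hence
$$\phi(Y)\le\log d+\eta N\big(B^2+4B\sigma(\|\xi\|+2)\big).$$
The Cauchy–Schwarz inequality and the bound $B^2+12B\sigma\le9\sqrt v$ give
$$\mathbb E[\phi(Y)\mathbb 1_A]\le N^{-4}\log d+9\eta\sqrt v/N .$$
With our choice of $\eta$, inequality (7.5) becomes
$$R(\hat\rho,f)-R_i(f)\le\Big(3+\frac1{\alpha N^4}\Big)\sqrt{v\alpha\log d}+\frac{9\sqrt v}N\le4\sqrt{v\alpha\log d}.$$
The result follows from $v\le2B^2(\sigma+B)^2$. □

### 7.5. Proof of Lemma 4.5

Index the two classes of the given code by $\pm1$, and write $\nu_\pm$, $p_\pm$, $\mu_\pm$ accordingly. Put
$$\bar p\triangleq\frac{p_++p_-}2,\qquad t\triangleq\frac{p_+-p_-}{p_++p_-},\qquad D\triangleq\mu_+-\mu_- .$$
A word $w\in\{-1,1\}^k$ defines a distribution $\nu_w\triangleq\bigotimes_{i=1}^k\nu_{w_i}$ on $\{-1,1\}^{kn}$. Under $\nu_w$, the output $y=(y_1,\dots,y_k)$ has density $\bar p^{\otimes k}(y)\,L(w,y)$, where
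$$L(w,y)\triangleq\prod_{i=1}^k\big(1+w_it(y_i)\big).$$

Let $M$ be an integer, to be chosen below, and take words $w^{j,a}$ for $1\le j\le q$ and $1\le a\le M$. The new code is
$$\nu_0'\triangleq2^{-k}\sum_{w\in\{-1,1\}^k}\nu_w,\qquad\nu_j'\triangleq\frac1M\sum_{a=1}^M\nu_{w^{j,a}}\quad(1\le j\le q).$$
Its densities satisfy $p_0'=\bar p^{\otimes k}$ and
$$\frac{p_*'}{p_0'}(y)=\frac1{Mq}\sum_{j,a}L(w^{j,a},y). \tag{7.6}$$

Under any mixture of the $\nu_w$, the posterior mean of the $i$-th block is $\frac12(\mu_++\mu_-)(y_i)+\frac12\bar w_iD(y_i)$, where $\bar w$ is the posterior mean of the word. In class $0$ we have $\bar w_i=t(y_i)$. In class $j\ge1$, the posterior mean $\bar w^j$ is the average of the words $w^{j,a}$ with weights proportional to $L(w^{j,a},y)$. Thus
$$|\mu_j'-\mu_0'|^2=\frac14\sum_{i=1}^k\big(\bar w^j_i-t(y_i)\big)^2|D(y_i)|^2 . \tag{7.7}$$

#### 7.5.1. First step: choice of $M$

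Draw $w$ uniformly, and let $y$ be the output under $\nu_w$. The pairs $(w_i,y_i)$ are i.i.d. Call an index $i$ *useful* if
$$w_it(y_i)\le0\quad\text{and}\quad|D(y_i)|^2\ge g .$$
This has probability at least $\frac12\int\min(p_+,p_-)\mathbb 1_{|D|^2\ge g}\ge\varepsilon/2$. The number $U$ of useful indices is therefore binomial with mean at least $k\varepsilon/2\ge16$. By Chebyshev's inequality, $U\ge k\varepsilon/4$ with probability at least $3/4$.

The variable $\log(1+w_it(y_i))$ is at most $\log2$. Since $\mathbb E(1+w_it(y_i))^{-1}=1$, it is below $-x$ with probability at most $e^{-x}$. Its second moment is thus at most $3$. By Chebyshev's inequality again, $\log L(w,y)$ lies within $\sqrt{12k}$ of its mean with probability at least $3/4$. In base two, this window has length at most $10\sqrt k$.

Put $b\triangleq\log_2(2q)$. The intervals
$$I_M\triangleq[\,12(M-1),\ 24qM\,],\qquad M\in\{1,\,2q,\,(2q)^2,\dots\},$$
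cover $[0,\infty)$. The window is covered by at most $10\sqrt k/b+2\le12\max\{1,\sqrt k/b\}$ of them. Hence there is an $M$ for which the event
$$E\triangleq\{U\ge k\varepsilon/4,\ L(w,y)\in I_M\}$$
has probability at least $\frac1{24}\min\{1,b/\sqrt k\}$. We fix this $M$. Since $L\le2^k$, we have $M\le2^k$.

#### 7.5.2. Second step: choice of the words

Draw all the $w^{j,a}$ independently and uniformly. By symmetry, the expectation of the left-hand side of (4.2) for the new code is
$$\mathbb E\Big[\min\Big\{1,\frac{p_0'}{p_*'}(y)\Big\}\,\mathbb 1_{|\mu_1'(y)-\mu_0'(y)|^2\ge g'}\Big], \tag{7.8}$$
where $y$ is generated from $w=w^{1,1}$. The pair $(w,y)$ has the law studied in the first step.

The other words are independent of $(w,y)$, so each of their likelihood ratios has conditional mean one. We apply Markov's inequality twice. With conditional probability at least $1/2$, both of the following hold:
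$$\sum_{a\ge2}L(w^{1,a},y)\le4(M-1),\qquad\sum_{(j,a)\ne(1,1)}L(w^{j,a},y)\le4Mq . \tag{7.9}$$

Suppose that $E$ and (7.9) hold. Then (7.6) gives $p_*'/p_0'\le28$. Within class $1$, the word $w$ has posterior weight at least $3/4$, so $w_i\bar w^1_i\ge1/2$ for every $i$. For a useful index this implies $|\bar w^1_i-t(y_i)|\ge1/2$. Hence (7.7) gives
$$|\mu_1'-\mu_0'|^2\ge\frac14\cdot\frac14\cdot\frac{k\varepsilon}4\,g=g' .$$
So (7.8) is at least $\mathbb P(E)/56\ge\varepsilon'$. Some choice of the words does at least as well as this average. □

### 7.6. Proof of Proposition 4.6

Put $\kappa\triangleq44800^4$, $q\triangleq d-1$ and $b\triangleq\log_2(2q)$, so that $b\ge\max\{1,\log d\}$. We choose the arities from the root to the leaves. Let
$$k_1\triangleq\max\big\{\kappa,\lfloor\min(b^2,n_0)\rfloor\big\}.$$
As long as $n_0/(k_1\cdots k_l)\ge\kappa$, let
$$k_{l+1}\triangleq\Big\lfloor\min\Big\{k_l^{3/2},\ \frac{n_0}{k_1\cdots k_l}\Big\}\Big\rfloor .$$
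This produces integers $k_1,\dots,k_r\ge\kappa$ whose product $n$ satisfies $n_0/\kappa<n\le n_0$.

Whenever the second term attains the minimum, the process stops at the next step. So $k_{l+1}\ge k_l^{5/4}$ for $l\le r-2$. Moreover, either $k_1=n_0$ or $k_1\ge2+\log d$. It follows that
$$(5/4)^{r-2}\le\frac{\log n_0}{\log k_1}\le\Lambda_{n_0}. \tag{7.10}$$

Start from the trivial code. Apply Lemma 4.5 with two classes and the arities $k_r,\dots,k_2$, and finally with $d$ classes and the arity $k_1$. The condition of the lemma holds at the first application because $k_r\ge128$. At the later ones it reads $k_l\ge44800\sqrt{k_{l+1}}$, which follows from $k_{l+1}\le k_l^{3/2}$ and $k_l\ge\kappa$.

The product $\varepsilon g$ equals $1$ for the trivial code. A two-class application of arity $k$ multiplies it by $\theta\sqrt k$, where $\theta\triangleq1/89600$. The final code therefore has
$$g=\frac{k_1}{64}\,\theta^{r-1}\sqrt{n/k_1}=\frac{\theta^{r-1}}{64}\sqrt{nk_1}.$$
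By (7.10), $\theta^{r-1}\ge c\,\Lambda_{n_0}^{-C}$. Since $k_1\ge\frac12\min(b^2,n_0)$, this is the announced bound on $g$.

Finally $k_1\le\kappa b^2$, so the last application gives $\varepsilon\ge\varepsilon_0\triangleq1/(1400\sqrt\kappa)$. □

### 7.7. Proof of Theorem 4.1

Consider an $(\varepsilon,g)$-ambiguous code. Let $J=0$ with probability $1/2$, and let $J$ be uniform on $\{1,\dots,q\}$ otherwise. Draw $\beta\sim\nu_J$, and let $\mu$ be its posterior mean when $J$ is not given. We have
$$p_0\ge\frac1q\sum_{j\ge1}p_j\min\{1,p_0/p_*\}.$$
The triangle inequality then gives
$$\begin{aligned}\mathbb E|\mu_J-\mu|&=\frac12\int p_0|\mu_0-\mu|+\frac1{2q}\sum_{j\ge1}\int p_j|\mu_j-\mu|\\&\ge\frac1{2q}\sum_{j\ge1}\int p_j\min\Big\{1,\frac{p_0}{p_*}\Big\}|\mu_j-\mu_0|\ \ge\ \frac{\varepsilon\sqrt g}2 .\end{aligned} \tag{7.11}$$

Take the Gaussian channel and a code of length at most $N$, and let $f=\sigma(\beta,0,\dots,0)$. By Section 7.1.3, the estimators (7.2) force a regret of at least
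$$\frac{\sigma B\,\varepsilon}2\sqrt{\frac gN}. \tag{7.12}$$
For $N\ge\kappa$, use the code of Proposition 4.6 with $n_0=N$. For $N<\kappa$, use the trivial code, repeat one of the two estimators so as to have $d$ of them, and decrease $c$. □

### 7.8. Proof of Theorem 4.3

(a) Choose an integer $k\ge\kappa$ with $k^{-2\delta}\le\theta$, and let $r$ satisfy $k^r\le N<k^{r+1}$. Apply Lemma 4.5 to the trivial code $r$ times, with two classes and arity $k$. The resulting code satisfies
$$\varepsilon\ge\frac1{1400\sqrt k},\qquad\varepsilon g=(\theta\sqrt k)^r\ge k^{-1/2}N^{1/2-2\delta}.$$
So (7.12) is at least $c_\delta\sigma BN^{-1/4-\delta}$.

The prior is a Markov model on a $k$-ary tree with at most $N$ leaves. Each node carries a sign, and the signs of its children are drawn from a distribution on $\{-1,1\}^k$ determined by that sign. An upward pass computes the likelihood ratio at each node. A downward pass then computes the posterior means, given either sign at the root. Both passes use $O(k2^k)$ operations per node. The estimators (7.2) are thus computable with $C_\delta N$ operations.

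(b) Take the code of Proposition 4.6 with $n_0=\lfloor N/(20\log N)\rfloor$, and let $n$ be its length. Let $O$ consist of the first $n$ columns of a Haar distributed orthogonal matrix of size $N$. Put $f=\sigma O\beta$, with $(\beta,J)$ as in Section 7.7. For fixed $O$, the statistic $O^{\top}Y/\sigma$ is sufficient and is the output of the Gaussian channel. Hence $m=\sigma O\mu$ and $m_j=\sigma O\mu_j$, and the law of $(\beta,\mu,\mu_J)$ does not depend on $O$.

Let $Q\triangleq[-\sigma,\sigma]^N$, and let $s_j\in\{-1,1\}^N$ be a vector of signs of $m_j-m$. Define $\hat f_j\triangleq m+\sigma s_j$ when $m\in Q$, and $\hat f_j\triangleq0$ otherwise. The candidates are again equidistant from $m$. All the losses are at most $9\sigma^2$, since $\|f\|\le\sigma$. The computation of Section 7.1.3 shows that every rule satisfies
$$\mathbb E\Big[\big(R(\hat\rho,f)-\min_jR_j(f)\big)\mathbb 1_{f\in Q}\Big]\ge2\sigma\,\mathbb E\big[\langle s_J,m_J-m\rangle\mathbb 1_{m\in Q}\big]-9\sigma^2\,\mathbb P(f\notin Q). \tag{7.13}$$

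For fixed $x$, the vector $Ox$ is uniform on the sphere of radius $|x|$. Each of its coordinates has mean absolute value at least $|x|/(2\sqrt N)$. When $|x|^2\le n$, we also have
$$\mathbb P\big(\max_i|(Ox)_i|>1\big)\le2Ne^{-N/(2n)}\le2N^{-9}.$$
By (7.11), the average over $O$ of the right-hand side of (7.13) is therefore at least
$$\tfrac12\sigma^2\varepsilon_0\sqrt{g/N}-C\sigma^2N^{-9}.$$
For large $N$ this exceeds $c\,\sigma^2\psi(\log N)^{-C}$. The right-hand side of (7.13) does not depend on the rule, so it suffices to fix a matrix $O$ that attains at least the average. □

### 7.9. Proof of Theorem 5.1

Take $\sigma=1$. The proof of Theorem 3.1 applies without change, since the laws of the sample are dominated by $\mathbb Q^{\otimes N}$, where $\mathbb Q\triangleq P\otimes\mathcal N(0,1)$. It remains to estimate $\Gamma$.

#### 7.9.1. Upper bound

Let $S=(Z_1,\dots,Z_N)$ be the sample, and let $Z_0=(X_0,Y_0)$ be one more observation. Given $(S,X_0)$, the variable $Y_0$ is the sum of a variable in $[-1,1]$ and an independent standard Gaussian variable. Its centered log-Laplace transform at $s$ is thus at most $s^2$.

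By the Legendre formula for the Kullback–Leibler divergence, $(m_J-m)^2(X_0)$ is at most four times the divergence of the law of $Y_0$ given $(S,X_0,J)$ from its law given $(S,X_0)$. Since $X_0$ is independent of $(S,J)$, this gives
$$\mathbb E\|m_J-m\|^2\le4\big[H(J\mid S)-H(J\mid Z_0,S)\big]. \tag{7.14}$$

We bound the right-hand side by the shuffling device of [2]. Let $\Phi_j\triangleq-\log\mathbb P(J=j\mid Z_0,S)$, which is a symmetric function of the $N+1$ observations. Let $Z'\sim\mathbb Q$ be independent of everything else. The vector $(e^{-\Phi_j(Z',S)})_j$ is a randomized prediction of $J$ from $S$, so
$$H(J\mid S)\le\mathbb E\,\Phi_J(Z',S)=\mathbb E\big[\Phi_J(Z_0,S)\,\bar L\big],\qquad\bar L\triangleq\frac1{N+1}\sum_{i=0}^N\frac{d\mathbb Q}{d\mathbb P_f}(Z_i).$$
Here $\mathbb P_f$ is the law of one observation, and the equality uses the symmetry of $\Phi_j$.

Given $(f,J)$, the variable $\bar L$ has mean one and variance $(\int e^{f^2}dP-1)/(N+1)\le2/N$. Inequality (7.4) holds for any kind of observation. By the Cauchy–Schwarz inequality, the bracket in (7.14) is thus at most
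$$\mathbb E[\Phi_J(\bar L-1)]\le\sqrt{2/N}\,\big(H(J)+\sqrt2\big).$$
We also have $\mathbb E\|m_J-m\|^2\le\mathbb E\|f\|^2\le1$. Hence $\Gamma\le4.2\,\psi$ and $\mathcal E\le9B\psi$.

#### 7.9.2. Lower bound

Consider the channel that returns a Poisson number, of mean one, of independent observations of its input in standard Gaussian noise. It returns nothing with probability $1/e$, so it satisfies (4.1).

Take the code of Proposition 4.6 for this channel, with $n_0=\lfloor\varepsilon_0N/2\rfloor$, and let $n$ be its length. Choose $n$ disjoint intervals of length $1/N$. Let $f$ equal $\beta_i$ on the $i$-th interval and $0$ elsewhere.

If the sample size were Poisson with mean $N$, the labels observed in these intervals would be exactly the channel outputs. With a sample of size $N$, the quantities $\mu_j$ and $p_0/p_*$ are the same functions of these labels, because the law of the inputs does not depend on $\beta$.

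The two models agree conditionally on the total number of inputs that fall in the intervals. The binomial law with parameters $(N,p)$ is within total variation distance $p$ of the Poisson law with mean $Np$ [5]. Here $p=n/N\le\varepsilon_0/2$. The left-hand side of (4.2) is the expectation of a function with values in $[0,1]$, so it is at least $\varepsilon_0/2$ in the model with $N$ observations.

The argument of (7.11) now gives
$$\Gamma\ge\frac{\varepsilon_0}4\sqrt{\frac gN}\ge c\,\psi\,\Lambda_N^{-C}.$$
This requires $n_0\ge\kappa$. For the finitely many remaining values of $N$, take $f\equiv\pm1$ with equal probabilities, and let the hint be the sign. This gives $\Gamma>0$, and it suffices to decrease $c$. □

## References

[1] J.-Y. Audibert, Aggregated estimators and empirical complexity for least square regression, Ann. Inst. H. Poincaré Probab. Statist. 40 (2004) 685–736.

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant, On the statistical complexity of sample amplification, arXiv:2201.04315.

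[3] K. Ball, The reverse isoperimetric problem for Gaussian measure, Discrete Comput. Geom. 10 (1993).

[4] Y. Baraud, C. Giraud, S. Huet, Estimator selection in the Gaussian setting, Ann. Inst. H. Poincaré Probab. Statist. 50 (2014).

[5] A.D. Barbour, P. Hall, On the rate of Poisson convergence, Math. Proc. Cambridge Philos. Soc. 95 (1984).

[6] P.C. Bellec, Optimal bounds for aggregation of affine estimators, Ann. Statist. 46 (2018).

[7] P.C. Bellec, C.-H. Zhang, Second-order Stein: SURE for SURE and other applications in high-dimensional inference, Ann. Statist. 49 (2021).

[8] A. Blum, A. Kalai, J. Langford, Beating the hold-out: bounds for K-fold and progressive cross-validation, in: Proc. COLT, 1999.

[9] L. Cavalier, G.K. Golubev, D. Picard, A.B. Tsybakov, Oracle inequalities for inverse problems, Ann. Statist. 30 (2002).

[10] G.D. Forney, Concatenated Codes, MIT Press, 1966.

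[11] M. Gastpar, I. Nachum, J. Shafer, T. Weinberger, Which algorithms have tight generalization bounds?, arXiv:2410.01969.

[12] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005).

[13] A. Juditsky, P. Rigollet, A.B. Tsybakov, Learning by mirror averaging, Ann. Statist. 36 (2008).

[14] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000).

[15] G. Leung, A.R. Barron, Information theory and mixing least-squares regressions, IEEE Trans. Inform. Theory 52 (2006).

[16] Y. Luo, R.F. Barber, The limits of assumption-free tests for algorithm performance, arXiv:2402.07388.

[17] E. Mossel, R. O'Donnell, On the noise sensitivity of monotone functions, Random Structures Algorithms 23 (2003).

[18] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1807, Springer, 2003.

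[19] A. Nemirovski, Topics in non-parametric statistics, in: Lectures on Probability Theory and Statistics (Saint-Flour, 1998), Lecture Notes in Math. 1738, Springer, 2000.

[20] N.L. Oliveira, J. Lei, R.J. Tibshirani, Unbiased risk estimation in the normal means problem via coupled bootstrap techniques, Electron. J. Stat. 18 (2024).

[21] Y. Polyanskiy, H.V. Poor, S. Verdú, Channel coding rate in the finite blocklength regime, IEEE Trans. Inform. Theory 56 (2010).

[22] A. Shamir, How to share a secret, Comm. ACM 22 (1979).

[23] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958).

[24] Y. Yang, Aggregating regression procedures to improve performance, Bernoulli 10 (2004).
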